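# Horizon-Free Memory for Equilibria with High Social Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of Markov games with high social welfare may have to remember what each agent has been promised. Existing constructions store these promises on a grid that becomes finer as the horizon grows. We show that this growth is unnecessary. Consider any Nash equilibrium of an $n$-agent game that is deterministic until some agent deviates. It can be replaced, at a loss of $\delta$ in scores and incentives, by one that uses a clock, the automata of the agents' specifications, and $(2n/\delta)^{O(n)}$ further memory states. The bound is independent of the horizon, the states, the actions and the transition probabilities. With a mediator, it holds for all extensive-form correlated equilibria, which include all mixed Nash equilibria. A matching lower bound shows that, for small $\delta$, the number of memory bits required is $\Theta(n\log(1/\delta))$.

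## 1 Introduction

Jothimurugan, Bansal, Bastani and Alur [8] learn equilibria with high social welfare in finite-horizon Markov games whose objectives are logical specifications. They enumerate deterministic finite-state joint policies and test whether punishments can turn each one into an $\epsilon$-Nash equilibrium. The memory of their candidates is bounded in terms of the specifications alone, regardless of the state space $\mathcal S$ and the horizon $H$. The candidates are chosen heuristically, and may miss the best equilibrium.

We ask whether memory this small is compatible with a welfare guarantee. *Among the deterministic policies that punishments can enforce, is there always a near-optimal one whose memory is independent of $|\mathcal S|$ and $H$?*

The standard technique suggests that there is not. It stores the agents' continuation values and rounds them after every step. Since the rounding errors add up, it needs a grid of mesh $O(\delta/H)$, and hence $(H/\delta)^{\Theta(n)}$ memory states. Nevertheless, the answer is yes for policies that can read the time and the latest transition. Our contributions are the following.

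- We show that $(2n/\delta)^{O(n)}$ memory states suffice to approximate any $\epsilon$-Nash equilibrium that is deterministic on path (Theorem 1). The new equilibrium is also deterministic on path, and its memory updates are deterministic.
- We prove the same bound for equilibria implemented by a mediator, with no determinism assumption.
- We show that $(1/\delta)^{\Omega(n)}$ states are necessary for small $\delta$, even for reachability specifications and horizon three (Theorem 7).
- For fixed $n$, we give a polynomial-time procedure that performs the compression (Proposition 8).

*Motivating example.* Two cars compete for a parking space, and chance draws $y\in[1/3,2/3]$. Either car may rush. If only the first rushes, it succeeds with probability $y$; if only the second does, it succeeds with probability $1-y$. A failed or simultaneous rush wastes the space. If both wait, they reach a state that does not reveal $y$, where they hold a lottery at agreed odds. Both are willing to wait only if these odds are close to $y$, so an efficient equilibrium must remember $y$.

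In a longer game, such a promise may be revised at every step, while both cars keep receiving outside options. Our result says that the memory needed does not grow with the number of revisions.

### 1.1 Related Work

*Promised values.* Describing equilibria by continuation values goes back to Abreu, Pearce and Stacchetti [2]. Kalai and Stanford [9] approximate equilibria of discounted repeated games by finite automata. Value grids underlie recent algorithms for optimal mediated equilibria [5, 6], deterministic constrained policies [14], and Nash equilibria with prescribed payoffs [3]. These algorithms are the closest earlier work, and their grids all grow with the (effective) horizon. We remove this dependence from the memory. Some of them cover ground that we do not: [5] controls incentives after every history, and [3] handles mixed Nash equilibria without a mediator.

*Arena-independent memory.* Main [12] shows that $n^2$ states suffice to match any Nash equilibrium of a turn-based reachability game with deterministic transitions. That result is exact and needs no clock. With stochastic transitions and an infinite horizon, exact equilibria with prescribed payoffs can require infinite memory [16]. We know of no earlier arena-independent bound for approximating arbitrary equilibrium payoffs of either kind considered here. For memory alongside a clock in zero-sum games, see [7].

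*Techniques.* We borrow several ideas:

- optimal punishments [1];
- the vector of scores and deviation values [3];
- dominating martingales from optimal stopping [15];
- indexing policies by welfare weights or fixed directions [11, 13];
- Cassels's variance argument that averaging reduces non-convexity [4];
- pruning measures by Carathéodory's theorem [10].

Our contribution is a way of combining them in which the error is charged to the total variance of the promises, which is bounded independently of $H$.

## 2 Preliminaries

### 2.1 Markov Game

An $n$-agent Markov game has finitely many states $\mathcal S$, finitely many joint actions $\mathcal A=A_1\times\dots\times A_n$, transition probabilities $P$, a horizon $H$ and an initial state. States and played actions are public. The specification of agent $j$ is recognized by a deterministic finite automaton, as is the case for the SPECTRL specifications of [8].

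A *position* $x=(t,s,q_1,\dots,q_n)$ consists of the time, the state and the automaton states. We write $P(x'\mid x,a)$ for the induced transitions. Positions with $t=H$ are *terminal* and pay $R_j(x)$ to agent $j$, where $R_j$ indicates whether its specification holds.

Our upper bounds use only $R_j\in[0,1]$. They therefore also cover averages of stage rewards in $[0,1]$: stop the game after step $t$ with probability $1/(H-t)$, and pay the current reward.

### 2.2 Equilibria and Social Welfare

In a *joint policy* $\pi$, the agents randomize independently given the history. The score $J_j(\pi)$ is the expectation of $R_j$, and the social welfare is $\frac1n\sum_jJ_j(\pi)$. Let $\mathrm{br}_j(\pi)$ be the highest score that agent $j$ can obtain by changing only its own behavior. Then $\pi$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if $\mathrm{br}_j(\pi)\le J_j(\pi)+\epsilon$ for all $j$.

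A joint policy is *deterministic on path* if no agent randomizes at any history of positive probability. These are the deterministic policies augmented with punishment strategies of [8].

A *mediator* draws a joint action from a distribution that depends on the history, including past recommendations. It privately recommends the $j$-th component to agent $j$. The mediator is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if the same inequalities hold, with $J_j$ computed under obedience; cf. [17]. Every $\epsilon$-NE is an $\epsilon$-CE, because the mediator can perform each agent's private randomization for it.

### 2.3 Memory

A joint policy or mediator *has $M$ memory states* if its action distribution is a function of the position and a variable $m\in[M]$. This variable is updated deterministically from its previous value and the latest transition $(x,a,x')$. A mediator's update also reads its latest recommendation.

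Thus $M$ counts the memory beyond the clock and the specification automata. Updating on transitions is the convention of [3]. The updates in [8] do not read $x'$, so under that convention one would also store the previous position and action.

## 3 Overview

Our main result is the following.

**Theorem 1.** *For $n\ge1$ and $\delta\in(0,1]$ there is a number $M(n,\delta)=(2n/\delta)^{O(n)}$ such that the following hold in every $n$-agent Markov game and for every $\epsilon\ge0$.*

*(a) For every $\epsilon$-NE $\pi$ that is deterministic on path, there is an $(\epsilon+\delta)$-NE $\pi'$ that is deterministic on path, has at most $M(n,\delta)$ memory states, and satisfies $J_j(\pi')\ge J_j(\pi)-\delta$ for all $j$.*

*(b) For every $\epsilon$-CE $\pi$, there is an $(\epsilon+\delta)$-CE $\pi'$ that has at most $M(n,\delta)$ memory states and satisfies $J_j(\pi')\ge J_j(\pi)-\delta$ for all $j$.*

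The proof has two phases. Section 4 separates the punishments from the on-path behavior, which we call a *plan*. Section 5 compresses the plan by backward induction, keeping boundedly many continuations at each position.

The continuations are indexed by a coarse promise $c$ and a direction $\lambda$. Averaging continuations that are good in direction $\lambda$ loses nothing in that direction, however often it is repeated. The average can, however, drift away from $c$. We pull it back by mixing in continuations that are good in other directions. The mixing weight is at most a constant times the one-step variance of the promises, so its total is bounded independently of $H$.

A deterministic policy cannot carry out these mixtures during play. We therefore work with distributions over whole plans, called *menus*, and select a single plan at the end. Mixing spreads out the values in a menu, whereas a random transition concentrates them by averaging. Promises move only at random transitions, so the second effect can be made to outweigh the first.

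## 4 Reduction to Plans

A *move* at a nonterminal position $x$ is a distribution $\sigma$ on $\mathcal A$. Its *outcomes* are the pairs $i=(a,x')$ with $p_i=\sigma(a)P(x'\mid x,a)>0$. The only *plan* at a terminal position is the position itself. A plan $z$ at a nonterminal position consists of a move and, for each outcome $i=(a,x')$, a plan $z_i$ at $x'$.

A plan is *deterministic* if all its moves are point masses. Its *width* is the largest number of distinct subplans that it has at any one position.

The punishment value of agent $j$ is $\mathrm{pun}_j=R_j$ at terminal positions, and otherwise
$$\mathrm{pun}_j(x)=\min_\tau\max_{b\in A_j}\ \mathbb E_{a_{-j}\sim\tau}\sum_{x'}P(x'\mid x,(b,a_{-j}))\,\mathrm{pun}_j(x').$$
Here $\tau$ ranges over product distributions in case (a), and over all distributions in case (b).

We assign to each plan a vector $Y(z)\in[0,1]^d$, where $d=2n$. At terminal positions, $Y_j=1-R_j$ and $Y_{n+j}=R_j$. Elsewhere,
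$$Y_k(z)=\sum_{K\in\mathcal K_k}\max\Big\{\theta_k(K),\ \sum_{i\in K}p_iY_k(z_i)\Big\},\tag{1}$$
where $\mathcal K_k$ is a partition of the outcomes. For $k\le n$ it has a single cell, with $\theta_k=0$. For $k=n+j$ its cells are the nonempty sets $K_b=\{(a,x'):a_j=b\}$, with
$$\theta_{n+j}(K_b)=\max_{b'\ne b}\sum_{a:\,a_j=b}\sigma(a)\sum_{x'}P(x'\mid x,(b',a_{-j}))\,\mathrm{pun}_j(x').$$
An empty maximum is $0$. The partitions and thresholds depend only on the position and the move, and $0\le\theta_k(K)\le\sum_{i\in K}p_i$.

The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\pi$ be a joint policy that is deterministic on path in case (a), or a mediator in case (b). Its on-path plan $z$ satisfies $J_j(\pi)=1-Y_j(z)$ and $\mathrm{br}_j(\pi)\ge Y_{n+j}(z)$.*

*Conversely, let $z$ be a plan of width $w$ at the initial position, deterministic in case (a). Then $z$ is the on-path plan of such a $\pi$ with $w+n$ memory states and $\mathrm{br}_j(\pi)=Y_{n+j}(z)$ for all $j$.*

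It remains to reduce the width. Inequalities between vectors are coordinatewise.

**Theorem 3.** *For every plan $z^*$ and every $\delta\in(0,1]$, there is a plan $z$ at the same position with width $(2d/\delta)^{O(d)}$ and $Y(z)\le Y(z^*)+\delta\mathbf 1$. At each position, $z$ uses only moves that $z^*$ uses there.*

*Proof of Theorem 1.* Apply Theorem 3, with $\delta/2$, to the on-path plan of $\pi$. This preserves determinism. Implement the resulting plan by Lemma 2. Then $J_j(\pi')\ge J_j(\pi)-\delta/2$, and
$$\mathrm{br}_j(\pi')\le \mathrm{br}_j(\pi)+\delta/2\le J_j(\pi)+\epsilon+\delta/2\le J_j(\pi')+\epsilon+\delta.\qquad\square$$

## 5 Plan Compression

This section proves Theorem 3; the lemmas are proved in Appendix B. We write $|\cdot|$ for the maximum norm, and set
$$\eta=\Big(\frac{\delta}{2d}\Big)^{128},\quad L=\ln\frac1\eta,\quad \Delta=\frac\delta4,\quad \beta=\frac{8L}\delta,\quad \rho=\frac{\delta^2}{2^{19}L^4},\quad r=4L\rho .$$
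These parameters satisfy
$$2\rho\le r\le\frac{\Delta}{16},\qquad \beta^2r^2=\frac{\rho}{512},\qquad e^{-\beta\Delta/2}=\eta,\qquad \eta\cosh\frac r{2\rho}\ge4,\tag{2}$$
$$\frac{\ln(4d)}\beta\le\frac\delta8,\qquad \frac{6d^2\eta}{\rho^2}\le\frac\delta4.\tag{3}$$
For the last inequality, put $\kappa=2d/\delta\ge2$. Then $L\le\kappa^8$, so $24\cdot2^{38}\cdot d^2\delta^{-5}\cdot L^8\le\kappa^{43+5+64}\le1/\eta$.

### 5.1 Promises

Unfold $z^*$ into a tree with root $h_0$. A node $h$ has a subplan with vector $Y(h)$, and children $h_i$ with probabilities $p_i$.

**Lemma 4.** *There are vectors $v(h)\in[0,1]^d$ with $v(h_0)=Y(z^*)$ and $v(h)\ge Y(h)$, such that at every internal node*
$$v(h)=\sum_ip_iv(h_i),\qquad \theta_k(K)\le\sum_{i\in K}p_iv_k(h_i)\quad\text{for all }k\text{ and }K\in\mathcal K_k.$$

At an internal node, put $D_i=v(h_i)-v(h)$, and define the *movement* and the *branching*
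$$\gamma(h)=\sum_ip_i\min\Big\{\frac{|D_i|}\rho,\frac{|D_i|^2}{\rho^2}\Big\},\qquad B(h)=1-\sum_ip_i^2 .$$
Since $D_i=\sum_{l\ne i}p_l(v(h_i)-v(h_l))$, we have $|D_i|\le1-p_i$. Hence
$$\rho\,\gamma(h)\le B(h).\tag{4}$$

The error budget is $\mathrm{err}(h)=0$ at leaves, and $\mathrm{err}(h)=\sum_ip_i\,\mathrm{err}(h_i)+10d\eta\,\gamma(h)$ at internal nodes. For a martingale in $[0,1]^d$, the expected sum of squared Euclidean increments is at most $d/4$. Therefore
$$\mathrm{err}(h_0)\le 10d\eta\cdot\frac d{4\rho^2}\le\frac{3d^2\eta}{\rho^2}.\tag{5}$$

### 5.2 Menus

A *menu* $N$ at a position $x$ consists of a *mean* $\mu\in\mathbb R^d$ and a finitely supported random pair $(z,\xi)$. Here $z$ is a plan at $x$, and the *noise* $\xi\in\mathbb R^d$ satisfies $\mathbb E\xi=0$. Intuitively, $\mu+\xi$ is a claimed upper bound on $Y(z)$. Define the *spread* and the *cost* of $N$ by
$$\mathrm{spr}(N)=\max_{k,\pm}\mathbb E\,e^{\pm\beta\xi_k},$$
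$$\mathrm{cost}(N)=\mathbb E\max_k\big(\max\{Y_k(z)-\mu_k,\,2r\}-\xi_k-\Delta\big)_+ .\tag{6}$$

We combine menus in two ways.

- The *product* at a node $h$ of menus $N_i$, one at the position of each child, draws the pairs $(z_i,\xi_i)$ independently. Its plan makes the move of $h$ and continues with $z_i$ after outcome $i$. Its mean is $\sum_ip_i\mu_i$ and its noise is $\sum_ip_i\xi_i$.
- The *mixture* of menus $N_j$ at a common position, with probability weights $w_j$, has mean $\mu=\sum_jw_j\mu_j$. It draws $j$ from $w$, then draws $(z,\xi)$ from $N_j$, and returns $(z,\xi+g_j)$, where $g_j=\mu_j-\mu$.

**Lemma 5.**

1. *If $\mathrm{spr}(N_i)\le2$ and $|\mu_i-v(h_i)|\le2r$ for all $i$, then the product at $h$ has spread at most $2-B(h)/2$ and cost at most $\sum_ip_i\,\mathrm{cost}(N_i)$.*
2. *Suppose that $\mathrm{spr}(N_j)\le s\le2$ and $|g_j|\le6r$ for all $j$, and let $\bar g=\sum_jw_j|g_j|$. Then the mixture has spread at most $s+12\beta^2r\bar g$ and cost at most $\sum_jw_j\,\mathrm{cost}(N_j)+2d\eta\bar g$.*
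3. *Adding a vector $u$ to the mean preserves the spread and increases the cost by at most $|u|$.*
4. *Every menu can be pruned to at most $3d+2$ of its support points, with new probabilities, without changing its mean, spread or cost.*

### 5.3 Backward Induction

Let $C=\rho\mathbb Z^d\cap[-1,2]^d$. Let $\Lambda$ be an $\eta$-net of the $\ell_1$ unit ball, in the $\ell_1$ norm, that contains $0$ and has at most $(3/\eta)^d$ points. A *slot* is a pair $(c,\lambda)\in C\times\Lambda$.

A menu is *admissible* for this slot if $|\mu-c|\le r$ and its spread is at most $2$. Its *merit* is $\lambda\cdot\mu-\mathrm{cost}(N)$. It is *good for a node $h$* if it is admissible and
$$\lambda\cdot\mu-\mathrm{cost}(N)\ \ge\ \lambda\cdot v(h)-F(v(h)-c)-\mathrm{err}(h),\qquad\text{where } F(u)=\eta\sum_k\cosh\frac{u_k}\rho .\tag{7}$$
The term $F$ relaxes the requirement gradually as $c$ moves away from the promise.

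**Lemma 6.** *Suppose that, for every child $h_i$ of $h$ and every slot, a menu that is good for $h_i$ is stored in that slot at the position of $h_i$. Then for every slot there is a menu that is good for $h$. If $h$ is internal, all plans of this menu make the move of $h$ and continue with plans from the stored menus.*

> **Algorithm 1: Compress.** Process the positions $x$ of $z^*$ in decreasing order of time. For each slot $(c,\lambda)$:
> 1. For every node $h$ at position $x$, build a menu that is good for $h$ (Lemma 6).
> 2. Keep one of these menus that has the highest merit.
> 3. Prune it to at most $3d+2$ support points, and store it at $(x,c,\lambda)$.

*Proof of Theorem 3.* Admissibility and merit do not depend on $h$. Hence each stored menu is good for *all* nodes at its position, and the induction can continue.

Every subplan of a stored plan is itself stored. So every stored plan has width at most $(3d+2)|C||\Lambda|=(2d/\delta)^{O(d)}$, and at each position it uses only moves that $z^*$ uses there.

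Let $c$ be a grid point nearest to $v(h_0)$, and consider the menu stored at the root in slot $(c,0)$. Its mean is within $2r$ of $v(h_0)=Y(z^*)$. By (7), (5) and (3), its cost is at most $3d\eta+3d^2\eta/\rho^2\le\delta/4$. Jensen's inequality gives
$$e^{\beta\mathbb E|\xi|}\le\sum_{k,\pm}\mathbb Ee^{\pm\beta\xi_k}\le4d,$$
so $\mathbb E|\xi|\le\delta/8$. By (6),
$$\mathbb E\max_k\big(Y_k(z)-Y_k(z^*)\big)\le2r+\Delta+\mathbb E|\xi|+\mathrm{cost}\le\delta .$$
Some plan in the support therefore satisfies $Y(z)\le Y(z^*)+\delta\mathbf 1$. $\square$

## 6 Complexity

*Memory complexity.* The memory in Theorem 1 must depend on $\delta$, and must be exponential in $n$. The proof, given in Appendix C.1, uses $n/2$ pairs of the cars from the motivating example.

**Theorem 7.** *Let $n$ be even and $0<\delta\le1/150$. There is an $n$-agent game with horizon $3$ and specifications of the form* `achieve b` *with the following properties.*

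- *It has an exact Nash equilibrium that is deterministic and has welfare $1/2$.*
- *Every $\delta$-CE, and hence every $\delta$-NE, with welfare at least $5/12$ has at least $\frac14(150\delta)^{-n/2}$ memory states.*

Consequently, for even $n$ and $\delta\le\min\{1/n,10^{-5}\}$, the optimal number of memory bits in each part of Theorem 1 is $\Theta(n\log(1/\delta))$. This answers the question of Section 1 in both directions. A near-optimal family of candidates cannot have memory bounded by the specifications alone, but the accuracy is the only further parameter that the bound needs.

*Time complexity.* The compression does not have to unfold its input into a tree; see Appendix C.2.

**Proposition 8.** *Fix $n$, and let $z^*$ be given, together with its thresholds, as a directed acyclic graph of size $T$. A plan as in Theorem 3 can be computed with $\mathrm{poly}(T,1/\delta)$ real arithmetic operations, counting exponentials and logarithms as single operations.*

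The procedure can also be run on a learned model. If every transition distribution is estimated to within $\delta/H$ in total variation, then by a stepwise coupling every score, with or without a deviation, changes by at most $\delta$.

## 7 Conclusions

Given a clock and the specification automata, the memory needed for near-optimal social welfare depends only on the number of agents and the accuracy. This holds for Nash equilibria that are deterministic on path, and for all mediated equilibria.

Our result has three limitations. First, as in [8], incentives are measured at the start of the game. Second, the constant in the exponent is far too large for direct use. Third, a Nash equilibrium that mixes on path is compressed only into a *mediated* equilibrium. Without a mediator, deviations within the support of a mixed action are not immediately visible, and (1) fails. Whether a horizon-free bound holds in that case remains open.

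## A Reduction to Plans

*Proof of Lemma 2.* For $k\le n$, equation (1) is an expectation, so $J_j=1-Y_j$.

Fix $j$, and suppose that the other agents follow $\pi$. Then $j$ knows the entire past, since the others' past recommendations equal their played actions. Given this past, their next actions have a distribution $\tau$ of the kind allowed in the definition of $\mathrm{pun}_j$. By backward induction, $j$ can secure $\mathrm{pun}_j(x)$ from any history that ends in position $x$.

Now consider an on-path history at which $j$ is prescribed the action $b$. If it obeys and then continues optimally, this case contributes at least $\sum_{i\in K_b}p_iY_{n+j}(z_i)$ to its value, by induction. If it disobeys, it can obtain a contribution of at least $\theta_{n+j}(K_b)$. It makes this choice separately for each $b$, so $\mathrm{br}_j\ge Y_{n+j}(z)$.

For the converse, let the memory hold the index of the current subplan among the subplans at the current position. Add $n$ absorbing memory states, and enter the $j$-th when agent $j$ is the first to disobey, breaking ties by index. In that state, the other agents play a minimizing $\tau$ at each position, and a mediator recommends a fixed action to $j$. Backward induction shows that $j$ then obtains at most $\mathrm{pun}_j$. Both bounds in the previous paragraph become equalities. $\square$

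## B Plan Compression

### B.1 Proof of Lemma 4

We work down from the root, treating each coordinate $k$ separately. Suppose that $Y_k(h)\le v_k(h)\le1$, and start with the numbers $u_i=Y_k(h_i)$.

In each cell $K$, raise the $u_i$ continuously toward $1$ until $\sum_{i\in K}p_iu_i$ equals the corresponding maximum in (1). This is possible because $\theta_k(K)\le\sum_{i\in K}p_i$. Now $\sum_ip_iu_i=Y_k(h)$. Continue raising the $u_i$ until this sum equals $v_k(h)$, and set $v_k(h_i)=u_i$. $\square$

### B.2 Proof of Lemma 5

*Part 1.* Let $\varphi(y)=e^y-1-y=y^2\int_0^1(1-u)e^{uy}\,du$. The integral is a convex function of $y$. For $p\in[0,1]$ we have $py=\frac{1+p}2y+\frac{1-p}2(-y)$, and therefore
$$\varphi(py)\le p^2\Big(\tfrac{1+p}2\varphi(y)+\tfrac{1-p}2\varphi(-y)\Big).$$
The noise $\xi_i$ is centered and $\mathrm{spr}(N_i)\le2$, so $\mathbb E\varphi(\pm\beta\xi_{i,k})\le1$. It follows that $\mathbb Ee^{\pm\beta p_i\xi_{i,k}}\le1+p_i^2$. By independence, the spread of the product is at most
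$$\prod_i(1+p_i^2)\le1+\sum_ip_i^2+e\sum_{i<l}p_i^2p_l^2\le2-B+\frac{eB}8\le2-\frac B2,$$
where $B=B(h)$. The first inequality bounds the terms with at least two factors by $\big(\sum_{i<l}p_i^2p_l^2\big)\prod_i(1+p_i^2)$ and uses $\prod_i(1+p_i^2)\le e$. The second uses $p_ip_l\le1/4$ and $\sum_{i<l}p_ip_l=B/2$.

For the cost, (1) and Lemma 4 give $Y_k(z)\le\sum_ip_i\max\{Y_k(z_i),v_k(h_i)\}$. Since $v_k(h_i)-\mu_{i,k}\le2r$,
$$\max\{Y_k(z)-\mu_k,2r\}\le\sum_ip_i\max\{Y_k(z_i)-\mu_{i,k},2r\}.$$
Subtract $\xi_k+\Delta$, and apply the monotone convex function $u\mapsto\max_k(u_k)_+$. This shows that the integrand in (6) for the product is pointwise at most the $p$-average of the integrands of the $N_i$.

*Part 2.* By (2), $\beta|g_j|\le6\beta r\le1$. We use $e^y\le1+y+y^2$ on $[-1,1]$, together with $\sum_jw_jg_j=0$. Each exponential moment of the mixture is then at most
$$s\sum_jw_je^{\pm\beta g_{j,k}}\le s(1+6\beta^2r\bar g)\le s+12\beta^2r\bar g.$$

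Conditioned on $j$, the integrand in (6) for the mixture equals
$$\max_k\big(\max\{Y_k(z)-\mu_{j,k},\,2r-g_{j,k}\}-\xi_k-\Delta\big)_+,$$
where $\xi$ is the noise of $N_j$. This exceeds the integrand of $N_j$ by at most $|g_j|$. There is no excess when all $\xi_k\ge-\Delta/2$, because then $2r-g_{j,k}-\xi_k-\Delta\le8r-\Delta/2\le0$. By Markov's inequality and a union bound, the remaining event has probability at most $2de^{-\beta\Delta/2}=2d\eta$.

*Part 3.* The spread does not involve $\mu$, and the integrand in (6) is $1$-Lipschitz in $\mu$.

*Part 4.* Keep $\mu$ fixed. Apply Carathéodory's theorem to the random vector in $\mathbb R^{3d+1}$ that consists of $\xi$, the $2d$ numbers $e^{\pm\beta\xi_k}$, and the integrand in (6). $\square$

### B.3 Proof of Lemma 6

Fix a slot $(c,\lambda)$, and write $v=v(h)$.

*Far slots.* Suppose that $|v-c|>r/2$, so that $F(v-c)\ge4$ by (2). Take $\mu=c$, $\xi=0$, and any single plan of the required form. This menu is admissible. Its cost is at most $2$, and $\lambda\cdot(c-v)\ge-2$, so (7) holds.

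From now on, assume that $|v-c|\le r/2$.

*Leaves.* If $h$ is a leaf, take its unique plan, with $\mu=v$ and $\xi=0$. The cost is zero because $Y(h)\le v$ and $2r\le\Delta$. This menu is good for $h$.

Now let $h$ be internal. Write $v_i=v(h_i)$, $\gamma=\gamma(h)$, $B=B(h)$ and $\overline{\mathrm{err}}=\sum_ip_i\,\mathrm{err}(h_i)$.

*Step 1: the product.* Obtain $G_i\in\rho\mathbb Z^d$ by rounding each coordinate of $D_i$ toward zero, and put $E_i=D_i-G_i$. Then $|E_i|\le\min\{\rho,|D_i|\}$ and $|G_i|\le|D_i|$. Moreover, $G_i=0$ unless $|D_i|\ge\rho$. Together with $\sum_ip_iD_i=0$, these facts give
$$\Big|\sum_ip_iE_i\Big|=\Big|\sum_ip_iG_i\Big|\le\rho\gamma,\qquad\sum_ip_i|E_i|^2\le\rho^2\gamma.\tag{8}$$

Put $c_i=c+G_i$. Then $v_i-c_i=(v-c)+E_i$ has norm at most $r$, so $c_i\in C$. By (8) and $e^y\le1+y+y^2$, we have $\sum_ip_ie^{\pm E_{i,k}/\rho}\le1+2\gamma$ for each $k$. Hence
$$\sum_ip_iF(v_i-c_i)\le(1+2\gamma)F(v-c).\tag{9}$$

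Let $N_{c,\lambda}$ be the product at $h$ of the menus stored in the slots $(c_i,\lambda)$, and let $\mu_{c,\lambda}$ be its mean. The mean of the $i$-th factor is within $r$ of $c_i$, and thus within $2r$ of $v_i$. Lemma 5(1), together with (8) and (7) for the children, yields
$$\mathrm{spr}(N_{c,\lambda})\le2-B/2,\qquad|\mu_{c,\lambda}-v|\le2r,\qquad|\mu_{c,\lambda}-c|\le r+\rho\gamma,\tag{10}$$
$$\lambda\cdot\mu_{c,\lambda}-\mathrm{cost}(N_{c,\lambda})\ge\lambda\cdot v-\sum_ip_iF(v_i-c_i)-\overline{\mathrm{err}}.\tag{11}$$

*Step 2: menus centered at the promise.* Let $c^\circ$ be a grid point nearest to $v$. Apply Step 1 to the slot $(c^\circ,\nu)$ for every $\nu\in\Lambda$. Call the resulting products $N_\nu$, and their means $\mu_\nu$. For these products $|v_i-c_i^\circ|\le3\rho/2$, so each value of $F$ in (11) is at most $d\eta\cosh(3/2)\le3d\eta$.

Given any $\ell$ with $\|\ell\|_1\le1$, choose $\nu\in\Lambda$ with $\|\ell-\nu\|_1\le\eta$. Then
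$$\ell\cdot(\mu_\nu-v)-\mathrm{cost}(N_\nu)\ge-\overline{\mathrm{err}}-3d\eta-2r\eta\ge-\overline{\mathrm{err}}-4d\eta .$$
By the minimax theorem, a single distribution $w$ on $\Lambda$ achieves this bound in expectation for all $\ell$. Put $\bar\mu=\sum_\nu w_\nu\mu_\nu$. Minimizing over $\ell$ gives
$$|\bar\mu-v|+\sum_\nu w_\nu\,\mathrm{cost}(N_\nu)\le\overline{\mathrm{err}}+4d\eta .$$

Add $v-\bar\mu$ to the mean of each $N_\nu$, and call the result $N'_\nu$. By (10), the new means are within $4r$ of $v$, and their $w$-average is exactly $v$. By Lemma 5(3), each $N'_\nu$ has spread at most $2-B/2$, and
$$\sum_\nu w_\nu\,\mathrm{cost}(N'_\nu)\le\overline{\mathrm{err}}+4d\eta.\tag{12}$$

*Step 3: the mixture.* Put $\omega=\min\{1,2\gamma\}$. Let $N$ be the mixture that gives weight $1-\omega$ to $N_{c,\lambda}$ and weight $\omega w_\nu$ to each $N'_\nu$. Its mean is $\mu=(1-\omega)\mu_{c,\lambda}+\omega v$, and its plans have the required form. We check that $N$ is good for $h$.

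*Mean.* If $\omega=1$, then $|\mu-c|\le r/2$. Otherwise $\omega=2\gamma$, and (10) gives
$$|\mu-c|\le(1-\omega)(r+\rho\gamma)+\omega r/2\le r+\rho\gamma-r\gamma\le r.$$

*Spread.* The mean of $N_{c,\lambda}$ is within $2r\omega$ of $\mu$, and the mean of each $N'_\nu$ is within $6r$ of $\mu$. So Lemma 5(2) applies with $\bar g\le8r\omega$. By (2) and (4),
$$\mathrm{spr}(N)\le2-\frac B2+96\beta^2r^2\omega\le2-\frac B2+\frac{\rho\gamma}2\le2 .$$

*Merit.* Mixing adds at most $16r\,d\eta\,\omega\le d\eta\,\omega$ to the average cost. By (9), (11) and (12),
$$\lambda\cdot\mu-\mathrm{cost}(N)\ge\lambda\cdot v-(1-\omega)(1+2\gamma)F(v-c)-\overline{\mathrm{err}}-5d\eta\,\omega .$$
Finally, $(1-\omega)(1+2\gamma)\le1$ and $\overline{\mathrm{err}}+5d\eta\,\omega\le\mathrm{err}(h)$. This proves (7). $\square$

## C Complexity

### C.1 Proof of Theorem 7

*The game.* Let $n=2k$, and pair agent $l\in[k]$ with agent $k+l$. Let
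$$\Gamma=\{\tfrac13,\tfrac13+\delta,\tfrac13+2\delta,\dots\}\cap[\tfrac13,\tfrac23],$$
so that $|\Gamma|\ge1/(3\delta)$. Every agent has action set $\Gamma$. For each set of winners there is an absorbing state, and agent $j$'s specification is to reach a state in which it is a winner. Play has three steps.

1. Regardless of the actions, the game moves to a uniformly random state $y\in\Gamma^k$.
2. The action $1/3$ means *wait*, and every other action means *rush*. If agent $l$ alone rushes, it wins with probability $y_l$. If agent $k+l$ alone rushes, it wins with probability $1-y_l$. In both cases nobody else wins. If several agents rush, nobody wins. If all wait, the game moves to a single *hub* state.
3. At the hub, if both agents of pair $l$ play the same $u\in\Gamma$, then agent $l$ wins with probability $u$, and agent $k+l$ wins otherwise. If they disagree, neither wins.

Suppose that all agents wait, and that both agents of each pair $l$ then play $y_l$. Rushing gives an agent exactly the score it already has, and disagreeing gives it zero. This is therefore a Nash equilibrium, and its welfare is $1/2$.

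*The lower bound.* Consider a $\delta$-CE with $M$ memory states and welfare at least $5/12$. Let $W$ be the event that all agents wait. The conditional welfare is at most $1/2$ on $W$, and at most $2/(3n)\le1/3$ on its complement. Hence $\Pr[W]\ge1/2$.

The position at the hub does not depend on $y$. Let $V_j(m)$ be the probability that agent $j$ wins from the hub in memory state $m$, so that $V_l(m)+V_{k+l}(m)\le1$. Below, $m$ denotes the memory state that would be reached if all agents were told to wait and did so. It is determined by the public history before the second step.

Agent $l$ can rush instead of waiting whenever $y_l>V_l(m)$. This changes its payoff only on $W$. Its partner has the analogous deviation. Therefore
$$\mathbb E\big[\mathbf 1_W(y_l-V_l(m))_+\big]\le\delta,\qquad\mathbb E\big[\mathbf 1_W(1-y_l-V_{k+l}(m))_+\big]\le\delta .$$
Write $V(m)=(V_l(m))_{l\le k}$. Since $1-y_l-V_{k+l}(m)\ge V_l(m)-y_l$, summing these inequalities gives $\mathbb E[\mathbf 1_W\|y-V(m)\|_1]\le2k\delta$. By Markov's inequality, with probability at least $1/2-1/4=1/4$, the point $y$ lies within $\ell_1$-distance $8k\delta$ of one of the $M$ vectors $V(m)$.

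On the other hand, for any fixed $u\in\mathbb R^k$,
$$\Pr\big[\|y-u\|_1\le8k\delta\big]\le e^k\prod_l\mathbb E\,e^{-|y_l-u_l|/(8\delta)}\le\Big(e\cdot3\delta\cdot\frac2{1-e^{-1/8}}\Big)^k\le(150\delta)^k .$$
A union bound gives $M(150\delta)^k\ge1/4$. $\square$

### C.2 Proof of Proposition 8

*Promises.* Let $\zeta=1/\lceil(H+1)/\delta\rceil$, where $H\le T$ is the depth of $z^*$. Run the construction of Lemma 4, but round every promise up to $\zeta\mathbb Z^d$ as soon as it is produced. A node is then determined by its subplan and its rounded promise $u$. So the nodes form an acyclic graph with at most $T(1+1/\zeta)^d$ vertices, on which $u\le\sum_ip_iu_i\le u+\zeta\mathbf 1$.

Let $v$ be the conditional expectation of $u$ at the leaves. This is an exact martingale in $[0,1]^d$ with $v\ge u$. It satisfies Lemma 4, except that the equality at the root becomes $v(h_0)\le Y(z^*)+\delta\mathbf 1$. Halving $\delta$ absorbs this loss. The quantities $v$, $\gamma$ and $\mathrm{err}$ depend only on the vertex, so Algorithm 1 needs only one candidate for each vertex and slot.

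*Products.* Form each product one factor at a time, and prune after each factor. When pruning, preserve the expectations of the partial noise, its $2d$ exponentials, and the partial weighted sum of the factors' cost integrands. The support then stays bounded, and the spread equals that of the full product. The cost bound in Lemma 5(1) still holds, because it was proved pointwise.

*Weights.* The distribution $w$ in Step 2 can be found by minimizing $|\bar\mu-v|+\sum_\nu w_\nu\,\mathrm{cost}(N_\nu)$. This is a linear program with $O(d)$ constraints apart from nonnegativity. Enumerating its bases takes $|\Lambda|^{O(d)}$ operations, which is polynomial in $1/\delta$ for fixed $d$. Pruning takes polynomially many operations by Gaussian elimination. $\square$
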